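\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algcompatible}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\err}{\operatorname{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\FP}{\mathrm{FP}}

\title{A Quadratic Batch Size Speedup for Unbalanced Binary Classification using the All Pairs Squared Hinge Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Area Under the ROC Curve (AUC) is often optimized by gradient descent on a loss summed over the positive-negative pairs in a batch.
Sorting gives this sum in log-linear time, but it was not known how much the extra pairs are worth, since they are built from the same few examples.
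We prove that, for accurate linear rankers and log-concave data, they are worth about as much as independent pairs.
With batch size $B$, dimension $d$ and a proportion $p$ of positive labels, gradient descent on the all pairs squared hinge loss reaches AUC $1-\varepsilon$ in $d+d/(pB^2\varepsilon)$ steps, up to logarithmic and conditioning factors.
The speedup is thus quadratic in the batch size, until a typical batch contains one misranked pair.
We prove a lower bound for every method that uses only differences within batches, with any loss and any optimizer. It matches throughout the quadratic regime when $p$ is fixed, and uniformly in $p$ when $B\ge p^{-2}$.
As a consequence, log-linear evaluation of the loss reduces total training time from order $1/\varepsilon$ to order $1/\sqrt\varepsilon$.
\end{abstract}

\section{Introduction}

When positive labels are rare, classifiers are commonly compared by their AUC, the probability that a random positive example is scored above a random negative one.
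To optimize it by gradient descent, one sums a convex loss over the positive-negative pairs in each batch.
Rust and Hocking \cite{rust} gave a functional representation that evaluates this sum for the squared hinge loss in $O(B\log B)$ time on a batch of size $B$.
Their motivation was that large batches should help on unbalanced data, and they supported this with experiments.

Standard theory suggests that the benefit is limited.
The $O(B^2)$ pairs come from only $B$ examples, so the variance of the gradient eventually decreases like $1/B$, and $O(B)$ sampled pairs achieve the same order.
On this view, doubling the batch size at best halves the number of steps.

This paper shows that the picture changes once the ranker is accurate.
Misranked pairs then come from a thin band of examples near the decision boundary, of probability $b$ say.
A batch gives a non-zero gradient only if it contains both a positive and a negative example from the band, which happens with probability about $(Bb)^2$.
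Doubling the batch size therefore quadruples the rate of useful steps.
We turn this observation into a convergence theorem for the AUC itself, and prove that no choice of pairwise loss or optimizer lets small batches catch up.

\subsection{Contributions and organization}

Section~\ref{sec:model} defines the data model. It includes all log-concave features with noiseless, probit or logistic labels, at any level of imbalance.
Section~\ref{sec:algorithms} proves that one pass of gradient descent reaches AUC $1-\varepsilon$ in
\begin{equation}\label{eq:law}
\tilde O\left(\frac d{\lambda^2}\Bigl(1+\frac1{pB^2\varepsilon}\Bigr)\right)
\end{equation}
steps (Theorem~\ref{thm:sgd}).
Here $\lambda$ is the smallest variance of the positive class after whitening the features, and $\tilde O$ hides logarithmic factors.
The target $\varepsilon$ can be anything between $\tilde O(\OPT/\lambda)$ and $p$, where $1-\OPT$ is the best AUC of a linear ranker.
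Since a batch has about $pB^2$ pairs, the error is roughly $d$ divided by the number of \emph{pairs} seen.
For separable data and exact minimization, this holds with no logarithms and no $\lambda$ (Theorem~\ref{thm:erm}).
Section~\ref{sec:results} proves the lower bound (Theorem~\ref{thm:lower}) and compares total training times.
Section~\ref{sec:discussion} discusses the scope of the results.

\subsection{Related work}

Yang and Ying \cite{survey} survey AUC maximization.
Sorting was used to evaluate pairwise hinge losses by Joachims \cite{joachims}, and pairwise squared hinge losses by Chapelle and Keerthi \cite{chapelle} and by Rust and Hocking \cite{rust}.

\paragraph{Batch size for losses which sum over examples.}
The standard analyses of minibatch gradient descent give speedups that are at best linear in $B$ \cite{dekel}, including for models that interpolate the data \cite{ma}.

\paragraph{Rates for losses which sum over pairs.}
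One-pass methods for the pairwise square loss have excess surrogate risk $\tilde O(n^{-1/2})$ \cite{ying} or $\tilde O(n^{-1})$ \cite{liu} after $n$ examples. A minibatch method is studied in \cite{mba}.
Exact minimization of the ranking error gives rates between $n^{-1/2}$ and $n^{-1}$ under noise conditions \cite{clv}.
Another line of work replaces the full sum by a small sample of pairs \cite{papa,ccb,davy}.
The rationale is Hoeffding's formula \cite{hoeffding}, in which the variance has terms of order $1/B$ and $1/B^2$, and the first usually dominates.
Our results concern a regime in which the second does.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Paper & Quantity bounded & Algorithm & Dependence on $n$ and $B$\\ \hline
Ying et al.\ \cite{ying} & square surrogate & one pass & $n^{-1/2}$\\ \hline
Liu et al.\ \cite{liu} & square surrogate & one pass & $n^{-1}$\\ \hline
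Cl\'emen\c con et al.\ \cite{clv} & ranking error & exact minimization & at best $n^{-1}$\\ \hline
This work & $1-{}$AUC & one pass & $(nB)^{-1}$, down to $n^{-2}$\\ \hline
\end{tabular}
\caption{Rates for pairwise learning, without logarithms. The rows use different assumptions. Ours are in Section~\ref{sec:model}, and our rate holds down to the noise level $\tilde O(\OPT/\lambda)$.}
\label{tab:related}
\end{table}

\paragraph{Novelty with respect to previous work.}
To our knowledge, neither a superlinear batch size speedup for AUC optimization nor a corresponding lower bound was known (Table~\ref{tab:related}).
Several ingredients are borrowed.
Steps proportional to the violation come from the relaxation method \cite{motzkin} and the modified perceptron \cite{dkm}.
Dividing by the number of active terms is a heuristic from metric learning \cite{hermans}.
Lemma~\ref{lem:angle} is an unbalanced, noisy counterpart of the relation between angle and disagreement in \cite{balcan}.
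Theorem~\ref{thm:erm} uses the classical leave-one-out argument, as in \cite{calafiore}.
The lower bound applies Assouad's method \cite{tsybakov} to a model with a hidden threshold in each batch, like the fixed effects of \cite{manski}.

\section{Models and Definitions}\label{sec:model}

We write $c$ and $C$ for positive absolute constants that may change from line to line.
The index $j$ runs over positive examples and $k$ over negative ones when both appear in a sum.

\subsection{Supervised binary classification}

An example is a pair $(X,Y)\in\R^d\times\{-1,1\}$ with $d\ge2$ and $p=\Pr(Y=1)\in(0,1/2]$.
Let $X^+$ and $X^-$ be independent draws from the two classes.
The ranking error of $w\in\R^d$ is
\[
\err(w)=\Pr(w\cdot X^+\le w\cdot X^-),\qquad \OPT=\min_{\|w\|=1}\err(w).
\]

\paragraph{Log-concave problems.}
We call the problem \emph{log-concave} if $X$, $X^+$ and $X^-$ all have log-concave densities.
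Ties then have probability zero, so $\err(w)=1-\mathrm{AUC}(w)$ for $w\ne0$.
The condition holds whenever $X$ is log-concave and $Y=\operatorname{sign}(u\cdot X+\xi)$, where $\xi$ is a constant or an independent log-concave variable of any location and scale.

The problem is \emph{whitened} if $\operatorname{Cov}X=I$. In that case $\lambda\in(0,1]$ denotes a number with $\operatorname{Cov}X^+\succeq\lambda I$.
We use three standard facts.
\begin{enumerate}
\item[(F1)] Log-concavity is preserved by affine maps, independent sums and restriction to convex sets. If $Z$ is log-concave and $Q$ is convex, then $z\mapsto\Pr(Z\in z+Q)$ is log-concave \cite{prekopa}.
\item[(F2)] A real log-concave $Z$ with standard deviation $\sigma$ has density at most $1/\sigma$. Also $\Pr(Z\le\E Z)\ge1/e$ and $\Pr(|Z-\E Z|>x\sigma)\le e^{1-x}$ \cite[Section 5]{lv}.
\item[(F3)] Its density at $z$ is at least $(c/\sigma)\min\{\Pr(Z\le z),\Pr(Z>z)\}$ \cite{bobkov}.
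\end{enumerate}
A density bounded by $a$ has variance at least $1/(12a^2)$. So by (F2) one can always take $\lambda=p^2/12$.
For the Gaussian problems of Section~\ref{sec:results}, $1/\lambda$ is only $O(\log(1/p))$.

\paragraph{Break-even error.}
For $w\neq0$, let $\tau(w)$ be the threshold with $\Pr(w\cdot X>\tau(w))=p$.
At this threshold the two kinds of mistake are equally likely, and we define
\[
b(w)=\Pr(Y=1,\ w\cdot X\le\tau(w))=\Pr(Y=-1,\ w\cdot X>\tau(w)).
\]

\subsection{Functional loss on a batch}

A batch consists of $B\ge2$ independent examples, with positive indices $\mathcal I^+$ and negative indices $\mathcal I^-$.
The \emph{violation} of a pair is $r_{jk}=w\cdot(x_k-x_j)$.
The all pairs squared hinge loss with margin $m$, and the number of misranked pairs, are
\[
\mathcal L_m(w)=\sum_{j\in\mathcal I^+}\sum_{k\in\mathcal I^-}(m+r_{jk})_+^2,
\qquad
N(w)=\sum_{j\in\mathcal I^+}\sum_{k\in\mathcal I^-}I[r_{jk}>0].
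\]
A ratio with denominator $N=0$ is defined to be zero.

The algorithm of \cite{rust} sorts the scores and sweeps through them, maintaining the loss of a negative example as a quadratic function of its score.
For $m=0$, the leading coefficient counts the positives with a lower score, so the sweep also gives $N$.
Together with the backward sweep, it gives $\nabla\mathcal L_0(w)$ and $N(w)$ in $O(Bd+B\log B)$ operations.

\paragraph{Shift-invariant learners.}
A possibly randomized learner is \emph{shift-invariant} if it sees only the labels and the differences $x_i-x_{i'}$ between examples in the same batch.
This covers every loss that depends on score differences within a batch, with any optimizer and any number of passes over the same batches.

\section{Algorithms}\label{sec:algorithms}

We first relate the break-even error to the AUC, to the angle from an optimal ranker, and to the contents of a batch.
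We then combine these relations to analyze gradient descent.

\subsection{Ranking error is quadratic in break-even error}

For a fixed $w\neq 0$ write $Z=w\cdot X$, $\FN(z)=\Pr(Y=1,Z\le z)$ and $\FP(z)=\Pr(Y=-1,Z>z)$.
The first lemma says that the classes overlap only in a thin band.

\begin{lemma}\label{lem:band}
In a log-concave problem, let $b=b(w)$ and $\tau=\tau(w)$, and let $\sigma$ be the standard deviation of $Z$.
\begin{enumerate}
\item[(a)] $p(1-p)\err(w)\ge b^2$.
\item[(b)] If $b\le p/16$, then $p(1-p)\err(w)\le Cb^2$. Moreover there is $0\le\omega\le C\sigma b/p$ such that $\FN(\tau-x\omega)$ and $\FP(\tau+x\omega)$ are at most $b\,8^{-x}$ for all $x\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $p(1-p)\err(w)$ is the probability that, of two independent examples, the first is positive, the second is negative, and they are misranked.
A positive below $\tau$ and a negative above $\tau$ are misranked, which gives (a).

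Part (b) is trivial if $b=0$. Otherwise choose $\omega_+,\omega_->0$ so that $Z$ falls in each of $(\tau,\tau+\omega_+]$ and $(\tau-\omega_-,\tau]$ with probability $8b\le p/2$.
On these intervals both tails of $Z$ are at least $p/2$. Hence (F3) gives $\omega:=\max(\omega_+,\omega_-)\le C\sigma b/p$.

Negatives contribute at most $b$ to the first interval, so $\FN(\tau+\omega_+)\ge8b=8\FN(\tau)$.
Since $\FN$ is log-concave, $\FN(\tau-x\omega_+)\le b\,8^{-x}$.
In the same way $\FP(\tau+x\omega_-)\le b\,8^{-x}$.

The tail $S(z)=\Pr(Z>z)$ is also log-concave, and $S(\tau)/S(\tau+\omega_+)\le1+16b/p\le2$.
So for each integer $i\ge1$,
\[
\FP(\tau-i\omega_+)\le b+S(\tau-i\omega_+)-p\le b+p\bigl[(1+16b/p)^i-1\bigr]\le b\,(1+8i2^i).
\]
Split the positives below $\tau$ into the intervals $(\tau-i\omega_+,\tau-(i-1)\omega_+]$.
The misranked pairs that involve them have total probability at most
\[
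\sum_{i\ge1}b\,8^{-(i-1)}\cdot b\,(1+8i2^i)\le Cb^2 .
\]
The same argument with $\Pr(Z\le z)$ in place of $S(z)$, and $1-p$ in place of $p$, bounds the misranked pairs whose negative lies above $\tau$.
Every misranked pair is of one of these two kinds.
\end{proof}

In particular, for $\varepsilon\le p$, considering the cases $b\le p/16$ and $b>p/16$ gives
\begin{equation}\label{eq:bad}
\err(w)>\varepsilon\quad\Longrightarrow\quad b(w)\ge c\sqrt{p\varepsilon}.
\end{equation}

\subsection{Accurate rankers are nearly parallel}

The next lemma needs no model for the label noise beyond log-concavity.

\begin{lemma}\label{lem:angle}
In a whitened log-concave problem, let $w,u$ be unit vectors at angle $\theta$, with $b(u)\le b(w)=b$ and $b>0$. Then
\[
\sin\theta\le \frac{C\,b\log^2(1/b)}{p\sqrt\lambda}.
\]
\end{lemma}

\begin{proof}
We may assume $b\le p/16$ and $\sin\theta>0$. Put $h=b/p$ and $\ell=\log(1/b)$.
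Consider the planar vector
\[
A=(A_1,A_2)=(w\cdot X-\tau(w),\ u\cdot X-\tau(u)),
\]
and let $A^+,A^-$ be its values at $X^+,X^-$. We bound $\det(A^+,A^-)$ from above and from below.

\paragraph{Upper bound.}
By (F2), $A$ lies in a fixed square of side $C\ell$ except with probability $p/100$.
Cover the square by $O(\ell^2/h^2)$ cells of side $h$.
For $\delta=cph^2/\ell^2\le p/100$, the cells of probability below $\delta$ have total probability at most $p/100$.
The other cells lie in
\[
K=\{z\in\R^2:\Pr(A\in z+[-h,h]^2)\ge\delta\},
\]
which is convex by (F1).

Since $\log(1/\delta)\le C\ell$, Lemma~\ref{lem:band}(b) gives $\rho_0\le Ch\ell$ for which the event
\[
F=\{Y=1,\ \min(A_1,A_2)<-\rho_0\}\cup\{Y=-1,\ \max(A_1,A_2)>\rho_0\}
\]
has probability less than $\delta$.
An example with one coordinate above $\rho_0$ and the other below $-\rho_0$ belongs to $F$, whatever its label.
So, with $\rho=\rho_0+h$, no point of $K$ has one coordinate above $\rho$ and the other below $-\rho$.

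Conditioning on a label multiplies probabilities by at most $1/p$. Hence the following hold together with probability at least $0.94$: both $A^+$ and $A^-$ lie in the square and in $K$, both coordinates of $A^+$ are at least $-\rho$, and both coordinates of $A^-$ are at most $\rho$.
The segment from $A^+$ to $A^-$ then contains a point $z$ with $|z_1+z_2|\le2\rho$.
This point is in $K$, which forces $|z_1|,|z_2|\le3\rho$. Therefore
\begin{equation}\label{eq:det}
|\det(A^+,A^-)|=|\det(z,A^--A^+)|\le Ch\ell^2 .
\end{equation}

\paragraph{Lower bound.}
The density of $A_2^-$ is at most $1/(1-p)\le2$, so $|A_2^-|\ge1/20$ with probability at least $0.8$.
Given $X^-$, the determinant is an affine function of $X^+$. Its gradient $A_2^-w-A_1^-u$ has norm at least $|A_2^-|\sin\theta$.
By (F2), the determinant has absolute value at least $\sqrt\lambda\,|A_2^-|\sin\theta/10$ with conditional probability at least $0.8$.
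Thus $|\det(A^+,A^-)|\ge\sqrt\lambda\sin\theta/200$ with probability at least $0.64$.
This event intersects the event on which (\ref{eq:det}) holds, which proves the lemma.
\end{proof}

\subsection{Useful batches occur at a quadratic rate}

A batch is useful if a good fraction of its misranked pairs have large violations.
A direct second moment bound on this fraction can fail, because a rare extreme example takes part in many pairs.
We therefore first trim the extremes, at a level chosen by the pigeonhole principle.

\begin{lemma}\label{lem:batch}
In a whitened log-concave problem, let $b=b(w)>0$ and $J=\lceil\log_2(16/b^2)\rceil$.
Let $N'$ be the number of pairs in a batch with $r_{jk}>\sqrt\lambda\,b\|w\|/(4pJ)$. Then
\[
\E[N'/N]\ge \frac cJ\min(1,Bb)^2 .
\]
\end{lemma}

\begin{proof}
Assume $\|w\|=1$, and write $\tau=\tau(w)$ and $\beta=\min(b/2,1/(4B))$.

\paragraph{Trimming.}
Trimming at level $s\in[0,\beta]$ removes the lowest-scoring positives of total probability $s$, and the highest-scoring negatives of total probability $s$.
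Let $M(s)$ be the probability that, of two independent examples, the first is an untrimmed positive, the second is an untrimmed negative, and they are misranked.
Then $M(0)\le1$ and $M(\beta)\ge b^2/4$.
So some $s\in\{\beta/J,2\beta/J,\dots,\beta\}$ satisfies $M(s-\beta/J)\le2M(s)$. Fix this $s$ and put $M=M(s)\ge b^2/4$.

The \emph{degree} of an example is the probability that a fresh example is untrimmed, has the other label, and is misranked with it.
Let $D_+$ and $D_-$ be the suprema of the degrees of untrimmed positives and untrimmed negatives.
Every trimmed positive has degree at least $D_+$, and every trimmed negative has degree at least $D_-$.
Hence $M(s-\beta/J)-M\ge(\beta/J)(D_++D_-)$, and so
\begin{equation}\label{eq:degree}
D:=D_++D_-\le JM/\beta .
\end{equation}

\paragraph{Size of the violations.}
Define $M_x$ like $M$, but requiring a violation greater than $x$. By (F1), $x\mapsto M_x$ is log-concave.
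Put $x_1=\sqrt\lambda\,b/(4p)$.
By (F2), positives with score in $(\tau-x_1,\tau]$ have probability at most $px_1/\sqrt\lambda=b/4$.
So untrimmed positives below $\tau-x_1$ have probability at least $b/4$, while untrimmed negatives above $\tau$ have probability at least $b/2$.
Thus $M_{x_1}\ge b^2/8\ge2^{-J}M$, and log-concavity gives
\begin{equation}\label{eq:half}
M_{x_1/J}\ge M^{1-1/J}M_{x_1}^{1/J}\ge M/2 .
\end{equation}

\paragraph{Second moment.}
With probability at least $1-2sB\ge1/2$, no example in the batch is trimmed. Let $\E_*$ denote expectation given this event.
The examples remain independent, and probabilities for one untrimmed example are multiplied by $1/(1-2s)\in[1,4/3]$.
By (\ref{eq:half}), $\E_*N'\ge B^2M/4$.
Two misranked pairs are equal, share exactly one example, or are disjoint, so
\[
\E_*N^2\le C\,(B^2M+B^3MD+B^4M^2).
\]
Since $0\le N'/N\le1$, the Cauchy--Schwarz inequality and (\ref{eq:degree}) give
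\[
\E_*\frac{N'}N\ \ge\ \E_*\Bigl(\frac{N'}N\Bigr)^2\ \ge\ \frac{(\E_*N')^2}{\E_*N^2}\ \ge\ c\Bigl(\frac1{B^2M}+\frac J{B\beta}+1\Bigr)^{-1}.
\]
The lemma follows from $M\ge b^2/4$ and $B\beta\ge\min(1,Bb)/4$.
\end{proof}

\subsection{One pass of gradient descent}

Algorithm~\ref{alg:sgd} uses margin zero and a constant learning rate, and averages the gradient over the misranked pairs.
To exclude the trivial minimizer $w=0$, it keeps the component of $w$ along the initial direction fixed.
The algorithm is shift-invariant, and each step costs $O(Bd+B\log B)$ operations.

\begin{algorithm}[ht]
\caption{Gradient descent on the all pairs squared hinge loss}\label{alg:sgd}
\begin{algorithmic}[1]
\STATE Input: batch size $B$, number of steps $T$, learning rate $\gamma$.
\STATE Draw $T$ batches. For each one that contains both classes, subtract the mean of its negatives from the mean of its positives. Let $w_0$ be the average of these vectors, scaled to unit length.
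\FOR{$t=0,\dots,T-1$}
\STATE Draw a fresh batch. Compute $g=\nabla\mathcal L_0(w_t)$ and $N=N(w_t)$ by sorting.
\STATE $w_{t+1}\gets w_t-\gamma\,(I-w_0w_0^\top)\,g/N$.
\ENDFOR
\STATE Output: $w_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

Our main theorem gives the precise form of (\ref{eq:law}). We have not optimized the logarithmic factors.

\begin{theorem}\label{thm:sgd}
There are absolute constants $c_0,C_0>0$ with the following property.
Consider a whitened log-concave problem, any $B\ge2$ and any $0<\varepsilon\le p$. Put
\[
\Lambda=\log\frac{dB}{\lambda p\varepsilon},\qquad q=\min(1,pB^2\varepsilon),\qquad
\gamma=\frac{c_0}{d\Lambda^2},\qquad T=\Bigl\lceil\frac{C_0\,d\,\Lambda^{12}}{\lambda^2q}\Bigr\rceil .
\]
If $\OPT\le\lambda\varepsilon/(C_0\Lambda^7)$, then with probability at least $0.9$ the output of Algorithm~\ref{alg:sgd} has AUC at least $1-\varepsilon$.
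\end{theorem}

\begin{proof}
By shift invariance we may assume $\E X=0$. Let $u_*$ be an optimal unit vector and $b_*=b(u_*)$.
By Lemma~\ref{lem:band}(a), $b_*\le\sqrt{p\,\OPT}\le p/16$.

\paragraph{Initialization.}
Let $\mu=\E(X^+-X^-)$.
For each unit $v$, (F2) gives $\Pr(|v\cdot X^\pm|>x)\le e^{1-x}/p$. Hence $\|\mu\|\le C\Lambda$ and $\E\|X^+-X^-\|^2\le Cd\Lambda^2$.
The log-concave variable $u_*\cdot(X^+-X^-)$ has density at most $2$, because $u_*\cdot X^-$ does.
It is below zero with probability $\OPT\le0.1$, and below its mean with probability at least $1/e$. Therefore $u_*\cdot\mu\ge1/8$.

A batch contains both classes with probability at least $c\min(1,pB)\ge cq$, where we used $\varepsilon\le p$.
So with probability $0.99$, at least $cqT$ of the first $T$ batches do.
Given the labels, their vectors are independent, with mean $\mu$ and second moment at most $Cd\Lambda^2$.
By Chebyshev's inequality their average is within $1/16$ of $\mu$ with probability $0.99$.
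From now on we condition on the resulting event
\begin{equation}\label{eq:init}
u_*\cdot w_0\ge c/\Lambda .
\end{equation}
Put $u=u_*/(u_*\cdot w_0)$ and $\Delta_t=\|w_t-u\|^2$.
We have $u\cdot w_0=w_t\cdot w_0=1$ for all $t$. In particular $\|w_t\|\ge1$. Also $\|u\|\le C\Lambda$.

\paragraph{Regular batches.}
Fix a large absolute constant $C_1$. Later constants may depend polynomially on it.
Call a batch \emph{regular} if all its coordinates are at most $C_1\Lambda$ in absolute value, and all its violations under $u_*$ are at most $C_1\Lambda b_*/p$.
By (F2) and Lemma~\ref{lem:band}(b), a batch is irregular with probability $e^{-\Omega(C_1\Lambda)}$.
Both $T$ and $\Lambda/q$ are bounded by a fixed polynomial in $C_1e^\Lambda$.
So we can choose $C_1$ to make this probability less than $0.01/T$, and less than any prescribed multiple of $q/\Lambda$.

We analyze the variant that makes no update on irregular batches. It agrees with the algorithm with probability at least $0.99$.
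In a regular batch $\|x_k-x_j\|\le R:=2C_1\Lambda\sqrt d$. We choose $c_0$ so that $\gamma=1/(4R^2)$.

\paragraph{One step.}
Consider a regular batch, and write $\mathcal L=\mathcal L_0(w_t)$.
Let $\rho$ be the largest value of $(u\cdot(x_k-x_j))_+$ over its pairs, or zero if it has no pairs.
The gradient is $g=2\sum r_{jk}(x_k-x_j)$, summed over the $N$ pairs with $r_{jk}>0$. Hence
\[
g\cdot(w_t-u)\ge2\mathcal L-2\rho\sum r_{jk}\ge\mathcal L-N\rho^2,
\qquad
\|g\|^2\le4R^2\Bigl(\sum r_{jk}\Bigr)^2\le4R^2N\mathcal L .
\]
The projection $I-w_0w_0^\top$ fixes $w_t-u$ and does not increase $\|g\|$. Expanding the square gives
\begin{equation}\label{eq:step}
\Delta_{t+1}\le\Delta_t-\gamma\,\mathcal L/N+2\gamma\rho^2 .
\end{equation}
On a regular batch $\rho\le C\Lambda^2b_*/p$.
Moreover $\rho>0$ only if $u_*$ misranks some pair, which has probability at most $\min(1,pB^2\OPT)\le q$. Thus
\begin{equation}\label{eq:noise}
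\E[\rho^2;\text{ regular}]\le Cq\Lambda^4\,\OPT/p .
\end{equation}

\paragraph{Progress at an inaccurate iterate.}
Suppose $\err(w_t)>\varepsilon$, and let $b=b(w_t)$.
By (\ref{eq:bad}), $b\ge c\sqrt{p\varepsilon}\ge b_*$. Hence $\log(1/b)\le C\Lambda$ and $\min(1,Bb)^2\ge cq$.
Lemma~\ref{lem:batch} gives $\E[N'/N\mid w_t]\ge cq/\Lambda$. As $N'/N\le1$, at least half of this lower bound survives restriction to regular batches.
Each pair counted by $N'$ contributes at least $c\lambda(b\|w_t\|/p)^2/\Lambda^2$ to $\mathcal L$, so
\begin{equation}\label{eq:progress}
\E[\mathcal L/N;\text{ regular}\mid w_t]\ge \frac{cq\lambda}{\Lambda^3}\Bigl(\frac{b\|w_t\|}p\Bigr)^2 .
\end{equation}

Let $\theta$ be the angle between $w_t$ and $u_*$.
The component of $w_t-u$ orthogonal to $u_*$ has length $\|w_t\|\sin\theta$.
Since $w_t-u$ is orthogonal to $w_0$, this length is at least $(u_*\cdot w_0)\sqrt{\Delta_t}$.
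By (\ref{eq:init}) and Lemma~\ref{lem:angle}, $(b\|w_t\|/p)^2\ge c\lambda\Delta_t/\Lambda^6$.
Since $\|w_t\|\ge1$, we also have $(b\|w_t\|/p)^2\ge c\varepsilon/p$.
With $\Delta_*=\Lambda^6\varepsilon/(\lambda p)$, these two bounds give
\begin{equation}\label{eq:growth}
\Bigl(\frac{b\|w_t\|}p\Bigr)^2\ge\frac{c\lambda}{\Lambda^6}(\Delta_t+\Delta_*).
\end{equation}

\paragraph{Summing over steps.}
Let $\Psi_t=\log(1+\Delta_t/\Delta_*)\ge0$.
By concavity, $\Psi_{t+1}-\Psi_t\le(\Delta_{t+1}-\Delta_t)/(\Delta_t+\Delta_*)$.
Combining (\ref{eq:step})--(\ref{eq:growth}), and putting $\kappa=c\gamma q\lambda^2/\Lambda^9$, we get
\[
\E[\Psi_{t+1}-\Psi_t\mid w_t]\le-\kappa\,I[\err(w_t)>\varepsilon]+\frac{C\gamma q\lambda\,\OPT}{\Lambda^2\varepsilon}.
\]
For large $C_0$, the hypothesis on $\OPT$ makes the last term at most $\kappa/100$.
Since $\Psi_0\le C\Lambda$, summing over $t$ gives
\[
\frac1T\sum_{t<T}\Pr(\err(w_t)>\varepsilon)\le\frac1{100}+\frac{C\Lambda}{\kappa T}\le\frac2{100}.
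\]
Adding the failure probabilities for initialization and regularity finishes the proof.
\end{proof}

\subsection{Exact minimization on separable data}

If the loss is minimized exactly, the same law holds without whitening, $\lambda$ or logarithms. Here we use the customary margin $m=1$.

\begin{theorem}\label{thm:erm}
Consider a log-concave problem with $\OPT=0$, and $T\ge Cd/\min(1,pB)^2$ batches.
Let $\hat w$ be the shortest vector with $\mathcal L_1(\hat w)=0$ on every batch.
Then with probability at least $0.9$,
\[
\err(\hat w)\le\frac{Cd}{pB^2T}.
\]
\end{theorem}

\begin{proof}
Almost surely a multiple of an optimal vector has zero loss, so $\hat w$ exists.
With $T+1$ batches, the solution is a non-negative combination of vectors $x_j-x_k$ whose constraints are tight. By Carath\'eodory's theorem, $d$ of them suffice.
Deleting a batch that contains none of these $d$ pairs leaves the solution unchanged.
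By exchangeability, the probability $V$ that $\hat w$ has non-zero loss on a fresh batch satisfies $\E V\le d/(T+1)$. So $V\le10d/T$ with probability at least $0.9$.

On this event $\hat w\ne0$, since $\hat w=0$ gives $V\ge c\min(1,pB)$. Let $b=b(\hat w)$.
The loss is non-zero if one half of the batch has a positive below $\tau(\hat w)$ and the other half has a negative above it. Hence
\[
10d/T\ge V\ge\bigl(1-(1-b)^{\lfloor B/2\rfloor}\bigr)^2\ge c\min(1,Bb)^2 .
\]
The assumption on $T$ forces $Bb<1$ and $b\le p/16$. So $b^2\le Cd/(B^2T)$, and Lemma~\ref{lem:band}(b) applies.
\end{proof}

\section{Lower Bounds and Speedups}\label{sec:results}

\subsection{No pairwise method can do without large batches}

To see whether another loss or optimizer could succeed with small batches, we consider \emph{Gaussian problems}.
Here $X\sim N(0,I_d)$, and $Y=1$ exactly when $u\cdot X>\tau$. The unit vector $u$ is unknown, and $\tau\ge0$ is determined by $p$.
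These problems are whitened and log-concave, with $\OPT=0$.

Let $f$ be the standard normal density at $\tau$.
The usual Gaussian tail bounds give $p/2\le f\le(1+\tau)p$ and $\tau^2\le2\log(1/p)$.
The density of $u\cdot X^+$ is at most $f/p$, and the orthogonal coordinates are independent standard normals. So we may take $\lambda=1/(12(1+\tau)^2)$.

\begin{theorem}\label{thm:lower}
Fix $d\ge2$, $p\le1/2$ and batch sizes $B_1,\dots,B_T\ge2$. Let $n=\sum_tB_t$ and $\Lambda=\log(dn/p)$.
For every shift-invariant learner there is a Gaussian problem on which its output satisfies, with probability at least $1/4$,
\[
\err(\hat w)\ge\frac c{\Lambda^2}\min\left\{p,\ \frac d{\sum_t\bigl(pB_t^2+B_t^{3/2}\bigr)}\right\}.
\]
\end{theorem}

\begin{proof}
For a large constant $C_2$, and then a small constant $c_2$, put
\[
S=\sum_t\bigl(f^2B_t^2+fB_t^{3/2}\bigr),\qquad K=C_2\sqrt\Lambda,\qquad \delta^2=\frac{c_2}{\Lambda^2(d+S)},\qquad h=2\delta K .
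\]
Then $1+\tau\le K$, and both $h$ and $\delta\sqrt d$ are at most $1/(1+\tau)$.
For $\nu\in\{-1,1\}^{d-1}$ let $u_\nu=(\delta\nu,\sqrt{1-(d-1)\delta^2})$.
Let $u,u'$ be two such vectors that differ in one sign. We bound the squared Hellinger distance $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ between the learner's observations under $u$ and $u'$.

\paragraph{A hidden threshold.}
Consider one batch of size $B$ with mean $\bar x$.
The learner sees the centered points $\tilde x_i=x_i-\bar x$ and the labels.
The centered points are independent of $\bar x$, and their law does not depend on $u$.
Put $s_i=u\cdot\tilde x_i$ and $\Theta=\tau-u\cdot\bar x\sim N(\tau,1/B)$. Example $i$ is positive exactly when $s_i>\Theta$.
Given the centered points, the set of positives equals $A$ with probability
\[
P_A=\Pr(\Theta\in I_A),\qquad I_A=\bigl[\max_{k\notin A}s_k,\ \min_{j\in A}s_j\bigr),
\]
where an endpoint is infinite if its index set is empty.
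Let $E_A$ be the conditional probability that $\Theta$ lies in $I_A$ and within $h$ of some $s_i$.
Define $s_i'$, $I'_A$, $P'_A$ and $E'_A$ in the same way from $u'$. The law of the threshold is the same.

Except with probability $2Be^{-K^2/2}$, we have $|s_i-s_i'|\le h$ for all $i$.
In that case $I'_A$ contains every point of $I_A$ that is farther than $h$ from all the $s_i$. So $P_A-P'_A\le E_A$, and likewise $P'_A-P_A\le E'_A$.
Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/\max(x,y)$ and the symmetry between $u$ and $u'$,
\begin{equation}\label{eq:hell}
H^2_{\rm batch}\le4Be^{-K^2/2}+2\,\E\sum_{A:P_A>0}\frac{E_A^2}{P_A}
=4Be^{-K^2/2}+2\,\E\Bigl[I\bigl[\min_i|s_i-\Theta|\le h\bigr]\,\frac{E_{A(\Theta)}}{P_{A(\Theta)}}\Bigr],
\end{equation}
where $A(\Theta)$ is the realized set of positives.

\paragraph{Bounding the ratio.}
A standard normal conditioned on an interval $I$ has density at most $C(1/|I|+1+|z|)$, for any $z\in I$.
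Indeed, the density is largest at the point $z_0$ of $\bar I$ nearest to zero. It stays within a factor $e^{3/2}$ of that value on an adjacent subinterval of length $\min(|I|/2,1/(1+|z_0|))$.

The part of $I_A$ within $h$ of some $s_i$ has length at most $2h$.
With $\zeta=\sqrt B(\Theta-\tau)$, it follows that
\begin{equation}\label{eq:ratio}
\frac{E_{A(\Theta)}}{P_{A(\Theta)}}\le\min\Bigl(1,\frac{Ch}{|I_{A(\Theta)}|}\Bigr)+Ch\sqrt B\,(1+|\zeta|).
\end{equation}
The event $|\zeta|>K$ has probability at most $2e^{-K^2/2}$, and on it we bound the ratio by $1$.

The variables $v_i=s_i-\Theta=u\cdot x_i-\tau$ are independent. Their density is at most $ef$ on $|v|\le1/(1+\tau)$.
In particular $\Pr(|v_i|\le h)\le Cfh$.
For each $i$, at least one endpoint of $I_{A(\Theta)}$ is not $s_i$, so $|I_{A(\Theta)}|\ge G_i:=\min_{i'\ne i}|v_{i'}|$.
The variable $G_i$ is independent of $v_i$. Splitting at $G_i=1/(1+\tau)$ and summing over $i'$ gives
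\[
\E\min(1,Ch/G_i)\le Ch(1+\tau)+CBfh\log(e/h).
\]
We insert this and (\ref{eq:ratio}) in (\ref{eq:hell}), with a union bound over $i$, to get
\[
H^2_{\rm batch}\le CBe^{-K^2/2}+Ch^2\bigl(f^2B^2\log(e/h)+fB^{3/2}K\bigr).
\]
Squared Hellinger distance is subadditive over independent batches, and $\log(e/h)\le C\Lambda\log(1/c_2)$. Thus
\[
H^2\le Cne^{-K^2/2}+CC_2^3\,c_2\log(1/c_2)\le1/100 .
\]
The total variation distance is therefore at most $0.1$.

\paragraph{From signs to AUC.}
Draw $\nu$ uniformly, and guess $\nu_i$ by the sign of $\hat w_i$, with $\operatorname{sign}(0)=1$.
Each guess is wrong with probability at least $0.45$.
So at least a quarter of the guesses are wrong with probability at least $(0.45-0.25)/0.75>1/4$. Fix a $\nu$ for which this holds.

On that event, either $\hat w=0$ and $\err(\hat w)=1$, or the angle $\theta$ between $\hat w$ and $u_\nu$ is at least $\theta_0=\delta\sqrt{d-1}/2$.
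The latter holds because each wrong coordinate of $\hat w/\|\hat w\|$ is off by at least $\delta$.
The derivative of a bivariate normal orthant probability with respect to the correlation is the density at its corner \cite{plackett}. Integrating gives
\[
b(\hat w)=\frac1{2\pi}\int_0^\theta\exp\Bigl(-\frac{\tau^2}{1+\cos\alpha}\Bigr)d\alpha\ \ge\ cf\theta_0,
\]
since $\tau^2/(1+\cos\alpha)\le\tau^2/2+1/6$ for $\alpha\le\theta_0\le1/(1+\tau)$.
By Lemma~\ref{lem:band}(a),
\[
\err(\hat w)\ge\frac{cf^2\delta^2d}{p}\ge\frac c{\Lambda^2}\min\Bigl\{\frac{f^2}p,\ \frac{df^2}{pS}\Bigr\}.
\]
The theorem follows from $f\ge p/2$.
\end{proof}

\subsection{Log-linear evaluation gives a quadratic saving in total time}

We now compare the two bounds. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(d/(p\varepsilon))$.

\begin{corollary}
Suppose $\varepsilon\le cp/\log^2(d/(p\varepsilon))$. Consider shift-invariant learners with batch sizes fixed in advance that reach AUC $1-\varepsilon$ with probability $0.9$ on every Gaussian problem with the given $d$ and $p$.
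\begin{enumerate}
\item[(a)] For $p^{-2}\le B\le(p\varepsilon)^{-1/2}$, the optimal number of batches of size $B$ is $\tilde\Theta(d/(pB^2\varepsilon))$, and Algorithm~\ref{alg:sgd} attains it. For fixed $p$, this holds for all $2\le B\le(p\varepsilon)^{-1/2}$.
\item[(b)] Batches of constant size require $\tilde\Omega(d/\varepsilon)$ examples. With $B=\lceil(p\varepsilon)^{-1/2}\rceil$, Algorithm~\ref{alg:sgd} uses $\tilde O(d/\sqrt{p\varepsilon})$ examples.
\item[(c)] A learner that spends one operation on each example and on each positive-negative pair within a batch needs $\tilde\Omega(d\sqrt p/\varepsilon)$ expected operations, whatever its batch sizes. With $B$ as in (b), Algorithm~\ref{alg:sgd} uses $\tilde O(d^2/\sqrt{p\varepsilon})$ operations.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:sgd}, with $\OPT=0$ and $1/\lambda=O(\log(1/p))$.
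For the lower bounds we claim that $\sum_t(pB_t^2+B_t^{3/2})=\tilde\Omega(d/\varepsilon)$.
This is immediate if $n\ge d/\varepsilon$, and follows from Theorem~\ref{thm:lower} otherwise.
The claim gives (b).
It gives (a) because $B^{3/2}\le pB^2$ for $B\ge p^{-2}$, and $B^{3/2}\le B^2$ always.
For (c), a batch has expected cost at least $B+pB^2/4\ge c\sqrt p\,(pB^2+B^{3/2})$.
\end{proof}

At $p=1/2$, the example count in (b) is optimal up to logarithms even without shift invariance.
Learning a halfspace to classification error $2b$ takes $\Omega(d/b)$ examples \cite{long}, and $2b\le\sqrt{\err(w)}$ by Lemma~\ref{lem:band}(a).

\section{Discussion and conclusions}\label{sec:discussion}

We proved that the all pairs squared hinge loss gives a speedup quadratic in the batch size, and that this speedup reflects the information available to any pairwise method.
For fixed dimension and imbalance, the sorting algorithm of \cite{rust} changes the exponent of the total training time, from $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$.
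The analysis also suggests a rule for choosing the batch size: increase it until $pB^2\varepsilon\approx1$, that is, until a typical batch contains about one misranked pair.

The lower bound does not say that pairwise losses beat losses which sum over examples, since a classifier with an intercept is not shift-invariant.
It says what batch size a pairwise loss needs in order to reach the optimal rate.
If each batch may arrive translated by an arbitrary vector, however, Theorem~\ref{thm:sgd} is unchanged and Theorem~\ref{thm:lower} applies to every learner, because the translation may center the batch.

Some assumption on the distribution is necessary, as a standard construction shows \cite{ehkv}.
Put all negatives at the origin. Let a positive equal $\nu_ie_i$ with probability $8\varepsilon/(d-1)$ for each $i<d$, with random signs $\nu_i$, and $e_d$ otherwise.
This problem is separable. But with fewer than $(d-1)/(16\varepsilon)$ positives, at least half of the signs are unseen on average, so the expected error is at least $2\varepsilon$ for any batch size.

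Several questions remain open.
Theorem~\ref{thm:sgd} concerns linear rankers, margin zero and the range $\tilde O(\OPT/\lambda)\le\varepsilon\le p$. It does not cover the deep networks or the low AUC values in the experiments of \cite{rust}.
For $B<p^{-2}$, our upper and lower bounds differ by a factor of order $1/(p\sqrt B)$, apart from logarithms.
Finally, Theorem~\ref{thm:lower} assumes that the batches are disjoint, and it would be interesting to know how much reshuffling over many epochs can substitute for a large batch.

\begin{thebibliography}{99}
\small
\bibitem{balcan} M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. \emph{COLT}, 2013.
\bibitem{bobkov} S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27, 1999.
\bibitem{calafiore} G. Calafiore and M. Campi. Uncertain convex programs: randomized solutions and confidence levels. \emph{Math. Program.} 102, 2005.
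\bibitem{chapelle} O. Chapelle and S. Keerthi. Efficient algorithms for ranking with SVMs. \emph{Information Retrieval} 13, 2010.
\bibitem{ccb} S. Cl\'emen\c con, I. Colin and A. Bellet. Scaling-up empirical risk minimization: optimization of incomplete U-statistics. \emph{JMLR} 17, 2016.
\bibitem{clv} S. Cl\'emen\c con, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. \emph{Ann. Statist.} 36, 2008.
\bibitem{dkm} S. Dasgupta, A. Kalai and C. Monteleoni. Analysis of perceptron-based active learning. \emph{JMLR} 10, 2009.
\bibitem{davy} L. Davy, S. Cl\'emen\c con and C. Laclau. Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345, 2026.
\bibitem{dekel} O. Dekel, R. Gilad-Bachrach, O. Shamir and L. Xiao. Optimal distributed online prediction using mini-batches. \emph{JMLR} 13, 2012.
\bibitem{ehkv} A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Inform. and Comput.} 82, 1989.
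\bibitem{mba} S. Gultekin, A. Saha, A. Ratnaparkhi and J. Paisley. MBA: mini-batch AUC optimization. arXiv:1805.11221, 2018.
\bibitem{hermans} A. Hermans, L. Beyer and B. Leibe. In defense of the triplet loss for person re-identification. arXiv:1703.07737, 2017.
\bibitem{hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem{joachims} T. Joachims. A support vector method for multivariate performance measures. \emph{ICML}, 2005.
\bibitem{liu} M. Liu, X. Zhang, Z. Chen, X. Wang and T. Yang. Fast stochastic AUC maximization with $O(1/n)$-convergence rate. \emph{ICML}, 2018.
\bibitem{long} P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. \emph{IEEE Trans. Neural Networks} 6, 1995.
\bibitem{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
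\bibitem{ma} S. Ma, R. Bassily and M. Belkin. The power of interpolation: understanding the effectiveness of SGD in modern over-parametrized learning. \emph{ICML}, 2018.
\bibitem{manski} C. Manski. Semiparametric analysis of random effects linear models from binary panel data. \emph{Econometrica} 55, 1987.
\bibitem{motzkin} T. Motzkin and I. Schoenberg. The relaxation method for linear inequalities. \emph{Canad. J. Math.} 6, 1954.
\bibitem{papa} G. Papa, S. Cl\'emen\c con and A. Bellet. SGD algorithms based on incomplete U-statistics: large-scale minimization of empirical risk. \emph{NeurIPS}, 2015.
\bibitem{plackett} R. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 1954.
\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{rust} K. Rust and T. Hocking. A log-linear gradient descent algorithm for unbalanced binary classification using the all pairs squared hinge loss. arXiv:2302.11062, 2023.
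\bibitem{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{survey} T. Yang and Y. Ying. AUC maximization in the era of big data and AI: a survey. arXiv:2203.15046, 2022.
\bibitem{ying} Y. Ying, L. Wen and S. Lyu. Stochastic online AUC maximization. \emph{NeurIPS}, 2016.
\end{thebibliography}

\end{document}
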